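\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mbb{\mathbb}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{No Anonymous Linear Time-Invariant Protocol Averages over All Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the agents of a \emph{directed} network can compute an average by linear updates with constant, locally chosen coefficients. Surplus consensus, which underlies the Directed-Distributed Projected Subgradient (D-DPS) algorithm, needs a gain tuned to the whole network. We prove that anonymous agents cannot avoid such tuning. Take any linear time-invariant protocol with messages of fixed dimension, possibly infinite memory, and coefficients determined by neighborhoods of fixed radius. Its worst-case asymptotic error over strongly-connected graphs of in- and out-degree at most two is no smaller than without communication. Hence no linear first-order method has network-independent constant parameters. Anonymity is essential: we give a surplus algorithm in which each agent derives its gain from its own identifier, and which converges over every strongly-connected graph.
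\end{abstract}

\section{Introduction}
We study the averaging step that lies inside distributed methods for minimizing a sum of convex functions,~\cite{NOR}. Ideally this step is linear, has constant coefficients, and lets each agent choose them by looking at its own neighborhood, so that nothing has to be retuned when the network grows. Whether this is possible depends on the type of graph, and we review the two cases in turn.

\textbf{Undirected Graphs:} Metropolis weights,~\cite{XBL}, depend only on the degrees of adjacent agents and give the exact average over every connected graph. Optimization inherits this feature: NIDS,~\cite{NIDS}, converges with a constant step-size that does not depend on the network. Lower bounds such as~\cite{OT} limit only the speed.

\textbf{Directed Graphs:} Anonymous agents that broadcast without knowing their out-degrees cannot average at all,~\cite{HT}. When out-degrees are known, push-sum,~\cite{KDG}, needs no tuning, but it divides one state by another. Surplus consensus,~\cite{CI}, removes the division. From a row-stochastic matrix,~$A$, and a column-stochastic matrix,~$B$, it forms
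\begin{equation}\label{M}
M=\begin{bmatrix}A&\epsilon I\\ I-A&B-\epsilon I\end{bmatrix},
\end{equation}
which, for small enough $\epsilon>0$, satisfies
\begin{equation}\label{limit}
\lim_{k\to\infty}M^k=\frac1n\begin{bmatrix}\mb1\mb1^\top&\mb1\mb1^\top\\0&0\end{bmatrix}.
\end{equation}
The analysis of D-DPS,~\cite{XK,XXK}, starts from this limit. Cai and Ishii point out that a valid bound on $\epsilon$ involves non-local information, and suggest computing it offline,~\cite{CI}. The AB/Push-Pull method,~\cite{AB,PP}, is also linear, and its admissible step-size again depends on the network.

The negative results closest to ours concern particular dynamics. Ref.~\cite{KCY} finds a tight gain bound for continuous-time surplus consensus over balanced graphs. Ref.~\cite{TBS} shows that standard second- and higher-order consensus laws with fixed gains become unstable over certain growing graphs, including directed rings. The general lower bound in~\cite{LHXY} concerns rates. These results leave open whether extra states, longer memory, or better local weights could remove the global parameter.

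The main contribution of this paper is to prove that they cannot (Theorem~\ref{main}). For every anonymous linear time-invariant (LTI) protocol, either the asymptotic estimates have no uniform bound, or there is a network in which a value held by $99\%$ of the agents is almost ignored. We assume no conserved quantity, no sign pattern, no internal stability, and no finite state dimension. Since push-sum succeeds with the same local information, the usual argument by indistinguishable networks is not available. We instead show that stability prevents the influence of a subnetwork from following its population. We then prove that distinct identifiers remove the obstruction (Theorem~\ref{ids}), although no agent knows an upper bound on the network size.

\textbf{Notation:} The all-ones vector is $\mb1$, the identity is $I$, and $\mbb N=\{0,1,\ldots\}$. The open unit disc is $\mbb D$. A sequence $x^k$ has the transform $\hat x(z)=\sum_{k\ge0}x^kz^k$. For an $m\times m$ matrix $T$, we write $\Lambda^iT$ for its $i$th exterior power and $\Lambda T=\bigoplus_{i=0}^m\Lambda^iT$. Then $\Lambda(TT')=\Lambda T\,\Lambda T'$, and $\sigma_i(T)=\tr\Lambda^iT$ is the $i$th elementary symmetric function of the eigenvalues. With $\str$ the alternating sum of the traces of the blocks, $\det(I-T)=\str\Lambda T$.

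\section{Problem Formulation and Protocols}
Let $\mathfrak G$ be the class of strongly-connected directed graphs in which each agent has at most two incoming and at most two outgoing links. Each agent numbers its incoming links and its outgoing links, and this numbering is part of the graph. Agent $i$ holds a value $u_i$ and produces estimates $x_i^k$ of $\bar u=\frac1n\sum_{j=1}^nu_j$. The \emph{worst-case error} of a protocol is
\begin{equation*}
\mc E=\sup_{\mc G\in\mathfrak G}\ \max_{\mb u\in\{0,1\}^n}\ \max_i\ \limsup_{k\to\infty}|x_i^k-\bar u|.
\end{equation*}
Exact averaging gives $\mc E=0$. The rule $x_i^k=u_i$, which uses no communication, gives $\mc E=1$.

\subsection{Linear Time-Invariant Protocols}
In round $k$, each link $l$ carries a vector $\xi_l^k\in\mbb R^m$. For every agent $i$ and every link $l$ leaving $i$, an LTI protocol prescribes
\begin{subequations}\label{lti}
\begin{align}
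\hat\xi_l&=z\sum_{l'\text{ into }i}F_{ll'}(z)\hat\xi_{l'}+\mb b_l(z)u_i,\\
\hat x_i&=\sum_{l'\text{ into }i}\mb c_{l'}(z)\hat\xi_{l'}+h_i(z)u_i.
\end{align}
\end{subequations}
The factor $z$ is the delay of one round. We make the following assumptions.

\begin{assump}\label{a1}
The entries of the filters $F_{ll'},\mb b_l,\mb c_{l'},h_i$ are real power series that converge near $0$ and extend meromorphically to $\mbb D$.
\end{assump}
\noindent This covers all finite-dimensional filters, stable or not, and all filters whose impulse responses grow subexponentially.

\begin{assump}\label{a2}
The dimension $m$ and a radius $r\ge1$ are fixed. The filters of an agent are determined by its \emph{view}: the isomorphism class of the rooted, link-numbered subgraph induced by the agents within undirected distance $r$ of it.
\end{assump}
\noindent An agent may thus know its surroundings in both directions and send different messages over different links. Any iteration $\mb s_i^{k+1}=\sum_jM_{ij}\mb s_j^k$ with states of fixed dimension is included, provided its blocks and its linear initialization and read-out are determined by views: send $\mb s_i^k$ over every link leaving $i$.

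\begin{assump}\label{a3}
There is a constant $\Gamma$ with $\limsup_k|x_i^k|\le\Gamma$ for all $\mc G\in\mathfrak G$, all $\mb u\in\{0,1\}^n$, and all $i$.
\end{assump}
\noindent A protocol that violates Assumption~\ref{a3} has $\mc E=\infty$.

\subsection{Preliminaries}
All recurrences below are linear with constant coefficients.

\begin{lem}\label{basic}
(a) Let $s_0,s_1,\ldots$ satisfy a monic recurrence of order at most $K$ whose characteristic roots have modulus at most $\theta\in(0,1]$. Then
\begin{equation*}
|s_t|\le C(K,\theta)\,(t+1)^K\theta^t\max_{i<K}|s_i|.
\end{equation*}
The bound with $\theta=1$ holds for every bounded sequence that satisfies some monic recurrence of order at most $K$.

(b) For each $m$ there is $\beta>0$ with the following property. If $m$ numbers lie in the closed unit disc and at least $j$ of them have modulus one, then their elementary symmetric functions satisfy $\max_{i\ge j}|\sigma_i|>2\beta$.
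\end{lem}
\begin{proof}
(a) The companion matrix has entries bounded in terms of $K$. Write its Schur form as a diagonal part plus a strictly triangular part. In the $t$th power, only terms with fewer than $K$ triangular factors survive, which gives the bound. The minimal recurrence of a bounded sequence has no root of modulus above one.

(b) The admissible tuples form a compact set. The maximum is continuous on it, and it is positive, since otherwise $m-j+1$ of the numbers would vanish.
\end{proof}

The next result is due to Procesi,~\cite{Procesi}.
\begin{lem}\label{procesi}
The polynomial functions of $K$ complex $m\times m$ matrices that are invariant under simultaneous conjugation form an algebra generated by finitely many traces of products of these matrices. In particular, this algebra is Noetherian.
\end{lem}

\section{Impossibility Analysis}
We first outline the argument. We place blocks in a ring, a block of depth $d$ having about $2^d$ agents. In an average, the deepest block dominates, so its influence must switch abruptly when another block overtakes it. In an LTI protocol, this influence is a ratio of two quantities that obey recurrences in the depths. We show that the denominator, suitably normalized, grows at most polynomially and does not decay. Such a ratio cannot make the required switch.

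Assumptions~\ref{a1}--\ref{a3} are in force until Theorem~\ref{main}.

\subsection{Test Networks}
A \emph{wire} is a directed path of $2r+2$ agents. The block $W_0$ is a wire. The block $W_{d+1}$ begins with a wire leading to a fork agent. Each of the two links leaving the fork passes through a wire, a copy of $W_d$, and another wire. The two branches meet at a join agent, which is followed by a last wire. Links at the fork and the join are numbered by branch. The sizes obey $n_{d+1}=2n_d+12r+14$, so $n_d/2^d$ has a positive limit.

For a nonempty word $w=d_1\cdots d_p$ over $\mbb N$, let $\mc G(w)\in\mathfrak G$ be the ring that traverses $W_{d_p},\ldots,W_{d_1}$ in this order. The link from $W_{d_1}$ back to $W_{d_p}$ is the \emph{cut}, and the agent it enters is the \emph{observer}. Every view in such a ring is a tree with at most one fork or join, and no agent in a copy of $W_d$ sees a fork or join outside that copy. All copies of $W_d$ therefore use the same filters. The first agent of every block has the same output row, $\mb c(z)$.

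Let $T_d(z)$ be the transfer matrix from the link entering $W_d$ to the link leaving it. Let $\mb g_d(z)$ be the outgoing signal when the incoming link is silent and all agents of $W_d$ hold $1$. By construction,
\begin{align}
T_{d+1}&=\sum_{j=1}^2R_jT_dS_j,\nonumber\\
\mb g_{d+1}&=\mb q_0+\sum_{j=1}^2R_j(\mb g_d+T_d\mb q_j),\label{rec}
\end{align}
where $R_j,S_j,\mb q_j$ depend on $z$ but not on $d$.

Put $T_w=T_{d_1}\cdots T_{d_p}$, the empty word giving $I$. Since $T_d(0)=0$, the matrix $I-T_w$ has a meromorphic inverse for nonempty $w$. Suppose that the $t$th block of $\mc G(w)$ holds $1$ and all other agents hold $0$. For a suffix $w'$ of $w$, the estimate of the first agent downstream of $w'$ has the transform
\begin{equation}\label{transfer}
\mb c\,T_{w'}(I-T_w)^{-1}T_{d_1\cdots d_{t-1}}\mb g_{d_t}
\end{equation}
plus a direct term. The direct term comes from signals that do not cross the cut and is a polynomial in the filters. For the observer, $w'$ is empty, and there is no direct term if $t\ne p$.

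We next discard the modes that are never excited or never seen. Over the field of meromorphic functions on $\mbb D$, let $\mc R$ be the span of all $T_w\mb g_d$, and let $\mc O\subseteq\mc R$ consist of the vectors annihilated by all $\mb cT_w$. Both spaces are invariant under every $T_d$, so passing to $\mc R/\mc O$ does not change Eq.~\eqref{transfer}. In a basis of the quotient, the data become $LT_dJ$, $L\mb g_d$, and $\mb cJ$, for fixed meromorphic matrices $L$ and $J$.

From now on, $T_d,\mb g_d,\mb c$ denote the reduced data and $m$ their dimension. If $m=0$, an observer holding $0$ always outputs $0$ in these experiments and Theorem~\ref{main} is immediate, so let $m\ge1$. Let $Z$ be a closed discrete subset of $\mbb D$ containing the poles of $L$, $J$, and the finitely many filters. We have three properties.

\begin{itemize}
\item[(P1)] The columns $T_w\mb g_d$ span the whole space, and the rows $\mb cT_w$ span its dual.
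\item[(P2)] For nonempty $w$, the eigenvalues of $T_w(z)$ tend to zero as $z\to0$, because they are among those of the unreduced matrix.
\item[(P3)] For every degree bound there is an order $K$, independent of $z\notin Z$, such that all polynomials of at most that degree in the entries of $T_d(z),\mb g_d(z)$ satisfy one common monic recurrence of order $K$ in $d$.
\end{itemize}
For (P3), note that Eq.~\eqref{rec} is a fixed affine map. It acts linearly on polynomials of bounded degree, and the Cayley--Hamilton theorem applies. The coefficients of the recurrence may depend on $z$.

\subsection{Loop Stability}
A particular ring may hide an unstable mode from all its estimates. We exclude this by inserting a fixed word, following the idea of universal inputs for final-state observation,~\cite{Sontag}.

\begin{lem}\label{stable}
There is a nonempty word $e$ such that, after $Z$ is enlarged to another closed discrete set, all eigenvalues of $T_w(z)$ lie in $\mbb D$ whenever $z\in\mbb D\setminus Z$ and $w$ contains $e$ as a contiguous subword.
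\end{lem}
\begin{proof}
For a word $w$, define the subspace
\begin{equation*}
\mc N(w)=\{T_w\xi:\ \mb cT_{w'}\xi=0\text{ for all suffixes }w'\text{ of }w\},
\end{equation*}
where the empty word and $w$ count as suffixes. If $\mc N(w)\ne0$, then by (P1) some $\mb cT_{w''}$ does not vanish on it, and $\dim\mc N(w''w)<\dim\mc N(w)$. Hence $\mc N(e_1)=0$ for some word $e_1$. This means that each row of $T_{e_1}$ is a meromorphic combination of the rows $\mb cT_{w'}$, with $w'$ a suffix of $e_1$.

Apply the same argument to the space of rows $\phi T_w$ such that $\phi T_{w'}\mb g_d=0$ for all prefixes $w'd$ of $w$, now extending $w$ to the right. We obtain a nonempty word $e_2$ such that each column of $T_{e_2}$ is a meromorphic combination of the columns $T_{w'}\mb g_d$, with $w'd$ a prefix of $e_2$. Add the poles of all these coefficients to $Z$, and put $e=e_1e_2$.

Rotating a word preserves the eigenvalues, so we may take $w=e_2w''e_1$. The entries of $T_{e_1}(I-T_w)^{-1}T_{e_2}$ are then combinations of the functions in Eq.~\eqref{transfer}. By Assumption~\ref{a3}, the estimates are bounded sequences, so these functions are holomorphic off $Z$. The identity
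\begin{equation*}
(I-T_w)^{-1}=I+T_w+T_w(I-T_w)^{-1}T_w
\end{equation*}
shows that $(I-T_w)^{-1}$ is holomorphic off $Z$ as well. Thus $1$ is not an eigenvalue of $T_w(z)$ for $z\notin Z$.

Applying this to the powers of $w$, we find that $\det(\lambda I-T_w(z))$ has no zero in $\mbb D\setminus Z$ when $\lambda$ is a root of unity. By Hurwitz's theorem, the same holds for all $|\lambda|=1$, since (P2) prevents the determinant from vanishing identically. The set $\mbb D\setminus Z$ is connected, and the eigenvalues are small near $z=0$, so they stay in $\mbb D$.
\end{proof}

\subsection{Determinant Bounds}
We evaluate all matrices along a real sequence $z_\nu\uparrow1$ outside $Z$, and omit the argument. By a diagonal argument, we may assume that the characteristic polynomial of $T_w$ converges as $\nu\to\infty$ for every $w$ containing $e$. Let $\rho(w)$ be the number of roots of modulus one of the limit, and let $\rho$ be the minimum of $\rho(w)$ over these words.

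\begin{lem}\label{separator}
There is a word $s$ containing $e$ such that $\rho(w)=\rho$ for every word $w$ containing $s$.
\end{lem}
\begin{proof}
Let $\rho(w_0)=\rho$. For $i>\rho$ and large $\nu$, the eigenvalues of $\Lambda^iT_{w_0}$ have modulus at most some $\theta<1$. For any word $w'$, the sequence
\begin{equation*}
\sigma_i(T_{w_0}^tT_{w'})=\tr\big[(\Lambda^iT_{w_0})^t\Lambda^iT_{w'}\big],\qquad t\ge1,
\end{equation*}
obeys a recurrence with these eigenvalues as roots. It is bounded by $2^m$, by Lemma~\ref{stable}. Lemma~\ref{basic}(a) gives a $t$, independent of $w'$ and of large $\nu$, at which its modulus is at most $\beta$ for every $i>\rho$. Take $s=w_0^t$. Rotation and Lemma~\ref{basic}(b) give $\rho(w)\le\rho$ whenever $w$ contains $s$.
\end{proof}

Call a word \emph{proper} if it has the form $sd_1sd_2\cdots sd_p$ with $p\ge1$. For proper $w$, put $\Delta(w)=\det(I-T_w)$. By Lemma~\ref{stable}, $0<|\Delta(w)|\le2^m$. These determinants may tend to zero at different speeds as $\nu\to\infty$, but one of them dominates.

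\begin{lem}\label{upper}
After passing to a subsequence, there is a proper word $v$ such that $\Delta(w)/\Delta(v)$ is bounded in $\nu$ for each proper $w$.
\end{lem}
\begin{proof}
As a function of one depth $d_t$, the determinant is bounded and, by (P3), obeys a recurrence of a fixed order $K$. Applying Lemma~\ref{basic}(a) to each depth in turn, we see that it suffices to treat the words with all $d_t<K$.

For these words, $\Delta(w)$ is a conjugation-invariant polynomial in the $K$ matrices $T_sT_0,\ldots,T_sT_{K-1}$, regarded as indeterminates. By Lemma~\ref{procesi}, the ideal generated by all these polynomials is generated by finitely many of them, say those of $w_1,\ldots,w_q$. Thus $\Delta(w)=\sum_jC_{w,j}\Delta(w_j)$, where each $C_{w,j}$ is a fixed polynomial in traces of proper words. These traces have modulus at most $m$, so $C_{w,j}$ is bounded in $\nu$. Pass to a subsequence on which the same word, $v$, maximizes $|\Delta(w_j)|$.
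\end{proof}

We now obtain a lower bound with a constant that is uniform in the word. A \emph{template}, $\tau$, is a finite string of the symbols $v$ and $*$ that contains $*$ and ends with $v$. Replacing each $*$ by a proper word $w$ gives a proper word, $\tau[w]$.

\begin{lem}\label{lower}
There are a finite set $\mc T$ of templates and a constant $c_0>0$ such that, for each proper $w$ and all sufficiently large $\nu$,
\begin{equation*}
\max_{\tau\in\mc T}|\Delta(\tau[w])|\ge c_0|\Delta(v)|.
\end{equation*}
\end{lem}
\begin{proof}
By Lemma~\ref{separator}, exactly $\rho$ eigenvalues of $T_v$ have modulus tending to one. For large $\nu$, the others have modulus at most some $\theta<1$. Let $\Pi$ be the spectral projection for the first group. Then $\Lambda\Pi$ is the spectral projection of $\Lambda T_v$ for its eigenvalues with modulus tending to one, and its other eigenvalues have modulus at most $\theta$. The two groups stay a fixed distance apart. Hermite interpolation, with an extra node at $0$, therefore gives
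\begin{equation}\label{proj}
\Lambda\Pi=p(\Lambda T_v),\qquad p(0)=0,\quad\deg p\le2^m,
\end{equation}
with coefficients bounded in $\nu$.

Let $Y$ be the restriction of $\Pi T_w$ to the range of $\Pi$. By Eq.~\eqref{proj}, $\sigma_i(T_v^t\Pi T_w)$ is a combination of the numbers $\sigma_i(T_v^{t'}T_w)$, so it is bounded uniformly in $t$, $w$, and $\nu$. The case $t=0$ bounds the eigenvalues of $Y$ uniformly from above.

The difference
\begin{equation*}
\sigma_i(T_v^tT_w)-\sigma_i(T_v^t\Pi T_w)
\end{equation*}
is uniformly bounded and obeys a recurrence in $t$ with roots of modulus at most $\theta$. By Lemma~\ref{basic}(a), we can fix $t$, independently of $w$ and $\nu$, so that its modulus is at most $\beta$ for all $i$. The subtracted term vanishes for $i>\rho$, and has modulus at most $|\det Y|$ for $i=\rho$. Since $\rho(v^tw)=\rho$, Lemma~\ref{basic}(b) gives $|\det Y|>\beta$ for large $\nu$. (If $\rho=0$, then $\det Y=1$.)

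The eigenvalues of $Y$, and hence of $\Lambda Y$, are thus uniformly bounded above and away from zero. The Cayley--Hamilton theorem for $\Lambda Y$ yields
\begin{equation*}
\Lambda\Pi=q(\Lambda\Pi\,\Lambda T_w\,\Lambda\Pi),\qquad q(0)=0,\quad\deg q\le2^m,
\end{equation*}
with uniformly bounded coefficients. Together with Eq.~\eqref{proj}, this gives
\begin{multline*}
\det(I-\Pi T_v)\\
=\str\Big[q\big(p(\Lambda T_v)\,\Lambda T_w\,p(\Lambda T_v)\big)\,\Lambda T_v\Big].
\end{multline*}
The right side expands into a combination of the numbers $\Delta(\tau[w])$, with uniformly bounded coefficients and with $\tau$ in a fixed finite set. Finally, $|\Delta(v)|\le2^m|\det(I-\Pi T_v)|$, because each omitted eigenvalue contributes a factor of modulus at most two.
\end{proof}

\subsection{Influence of the Majority}
An \emph{exponential polynomial} in $\mb a\in\mbb N^N$ is a finite sum of terms $q_\alpha(\mb a)\alpha^{\mb a}$, where $q_\alpha$ is a polynomial and $\alpha^{\mb a}=\prod_l\alpha_l^{a_l}$ with nonzero complex $\alpha_l$.

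\begin{lem}\label{switch}
Let $Q,P_1,\ldots,P_N$ be real functions on $\mbb N^N$ that agree with exponential polynomials when all coordinates are large. Let $Q$ be bounded below by a positive constant and above by a polynomial. Suppose that
\begin{equation}\label{ineq}
|P_j|\le\Gamma Q,\qquad\sum_jP_j\le\Gamma Q,
\end{equation}
and that $P_j\ge\eta Q$ whenever $a_j$ exceeds all other coordinates by a fixed margin. Then $N\eta\le\Gamma$.
\end{lem}
\begin{proof}
Polynomial growth, applied one variable at a time, forces $|\alpha_l|\le1$ in every term of $Q$ and of $P_j$. Call $\alpha$ unimodular if all $|\alpha_l|=1$. The other terms decay along rays in the open positive orthant, so $Q$ has a unimodular term. Let $h$ be the largest degree of a polynomial coefficient of a unimodular term in $Q,P_1,\ldots,P_N$. Denote the homogeneous parts of degree $h$ of these coefficients by $Q_\alpha^\circ$ and $P_{j,\alpha}^\circ$, and omit the subscript $\alpha$ when $\alpha=\mb1$.

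Take a positive integer vector $\mb y$ and a unimodular $\alpha$. Average $t^{-h}\alpha^{-\mb a}Q(\mb a)$ over the integer points of $t\mb y+[0,\sqrt t\,]^N$. As $t\to\infty$, the oscillating terms average out, and the limit is $Q_\alpha^\circ(\mb y)$. The same holds for $P_j$. Since $Q$ is positive, $|Q_\alpha^\circ|\le Q^\circ$ and $|P_{j,\alpha}^\circ|\le\Gamma Q^\circ$ at $\mb y$. By the choice of $h$, the polynomial $Q^\circ$ is not zero.

The averages also show that $Q^\circ$ and $P_j^\circ$ satisfy Eq.~\eqref{ineq}, and that $P_j^\circ(\mb y)\ge\eta Q^\circ(\mb y)$ when $y_j$ is the unique largest coordinate. By homogeneity and continuity, these statements extend to positive real $\mb y$.

Now substitute $y_l=1\pm\varepsilon^{(h+1)^l}$, with any choice of signs. Distinct monomials of degree at most $h$ in the variables $y_l-1$ give distinct powers of $\varepsilon$. Take the monomial of $Q^\circ$ with the lowest power. Let $q\ne0$ be its coefficient in $Q^\circ$, and $p_j$ its coefficient in $P_j^\circ$. Since $|P_j^\circ|\le\Gamma Q^\circ$, no lower monomial occurs in $P_j^\circ$. Hence $P_j^\circ/Q^\circ\to p_j/q$ as $\varepsilon\downarrow0$, \emph{whatever the signs}. Taking the plus sign only at $l=j$ gives $p_j/q\ge\eta$. This holds for each $j$, while $\sum_jp_j/q\le\Gamma$.
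\end{proof}

\begin{theorem}\label{main}
Every protocol satisfying Assumptions~\ref{a1} and~\ref{a2} has $\mc E\ge1$. More precisely, if Assumption~\ref{a3} also holds, then for every $\eta>0$ there are a graph in $\mathfrak G$, values $\mb u\in\{0,1\}^n$, and an agent $i$ with
\begin{equation*}
\bar u\ge1-\eta\qquad\text{and}\qquad\liminf_{k\to\infty}x_i^k<\eta.
\end{equation*}
\end{theorem}
\begin{proof}
It suffices to prove the second statement. Suppose that it fails for some $\eta>0$, and fix $N\ge2$ with $N\eta>\Gamma$. For $\mb a\in\mbb N^N$, put $w(\mb a)=sa_1\cdots sa_N$. For $\tau\in\mc T$, consider the ring $\mc G(\tau[w(\mb a)])$.

In experiment $j$, give the value $1$ to the block $a_j$ in each inserted copy of $w(\mb a)$, and $0$ to all other agents. The observer holds $0$, since $\tau$ ends with $v$. Let $\hat x_{\tau,j,\mb a}$ be the transform of its estimate. By Lemma~\ref{upper} and Assumption~\ref{a3}, along a further subsequence all the limits
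\begin{align*}
q_\tau(\mb a)&=\lim_\nu\Delta(\tau[w(\mb a)])/\Delta(v),\\
\varphi_{\tau,j}(\mb a)&=\lim_\nu(1-z_\nu)\hat x_{\tau,j,\mb a}(z_\nu)
\end{align*}
exist. Each $\varphi_{\tau,j}$ is a limit of Abel means, so it lies between the lower and upper limits of the estimates. Thus $|\varphi_{\tau,j}|\le\Gamma$. The sum of the $N$ inputs is again binary, so $\sum_j\varphi_{\tau,j}\le\Gamma$. If $a_j$ exceeds all other coordinates by a large enough fixed margin, then $\bar u\ge1-\eta$ in experiment $j$, and our supposition gives $\varphi_{\tau,j}\ge\eta$.

By Eq.~\eqref{transfer} and Cramer's rule, both $\Delta(\tau[w(\mb a)])$ and its product with $\hat x_{\tau,j,\mb a}$ are polynomials of bounded degree in the entries of the $T_{a_l}$ and $\mb g_{a_l}$. By (P3), for each $\nu$ they obey, in every variable $a_l$, a recurrence of fixed order whose coefficients do not depend on $\mb a$. Scale its coefficient vector to unit length and pass to a convergent subsequence. Then $q_\tau$ and $\varphi_{\tau,j}q_\tau$ obey a nontrivial recurrence in every variable. They are therefore exponential polynomials when all coordinates are large.

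For each $\nu$, the determinant is bounded in $\mb a$. Lemma~\ref{basic}(a), applied to each variable, bounds it by a fixed polynomial in $\mb a$ times its maximum over a fixed finite box. By Lemma~\ref{upper}, $q_\tau$ has polynomial growth. Define
\begin{equation*}
Q=\sum_{\tau\in\mc T}|q_\tau|^2,\qquad P_j=\sum_{\tau\in\mc T}\varphi_{\tau,j}|q_\tau|^2.
\end{equation*}
Lemma~\ref{lower} gives $Q\ge c_0^2$. All hypotheses of Lemma~\ref{switch} hold, so $N\eta\le\Gamma$, which contradicts the choice of $N$.
\end{proof}

\subsection{Consequences for Optimization}
By Theorem~\ref{main}, no view-based choice of weights and gains makes Eq.~\eqref{limit} hold over all strongly-connected graphs, and adding finitely many states to Eq.~\eqref{M} does not help. The theorem also applies directly to methods with constant step-sizes.

Call a method \emph{linear first-order} if each agent keeps finitely many variables, starts them at zero, and updates them by linear combinations. These may involve its own variables, those of its in-neighbors, and gradients or proximal maps of its objective $f_i$ evaluated at such combinations. AB/Push-Pull is of this kind, with or without momentum or repeated mixing.

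\begin{cor}
Let the coefficients of a linear first-order method be determined by views and be constant or periodic in time. For every $\delta<1$, there are a graph in $\mathfrak G$ and objectives $f_i(x)=\frac12(x-u_i)^2$, $u_i\in\{0,1\}$, such that $\limsup_k|x_i^k-x^*|>\delta$ at some agent, where $x^*\in[0,1]$ minimizes $\sum_if_i$.
\end{cor}
\begin{proof}
Here $x^*=\bar u$, and gradients and proximal maps are linear in $(x,u_i)$. Periodic coefficients become constant if we keep one copy of the variables per phase and move the active copy cyclically. The method is then a protocol of the form~\eqref{lti}, and Theorem~\ref{main} applies.
\end{proof}

Three hypotheses of Theorem~\ref{main} are easily seen to be necessary. Without linearity, push-sum succeeds. Without time-invariance, we may restart surplus consensus repeatedly, tune the $j$th run to reach error $1/j$ over all graphs with at most $j$ agents, and report the last completed run. With infinite-dimensional messages, this scheme becomes time-invariant if round $k$ uses its own coordinates. We turn to the remaining hypothesis, anonymity.

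\section{Convergence with Identifiers}
Let the agents of a strongly-connected graph, now of arbitrary degrees, be named by arbitrary distinct positive integers. Let $A$ and $B$ have the weights $a_{ij}=1/|\mc N_i^{\rm in}|$ for $j\in\mc N_i^{\rm in}$, and $b_{ij}=1/|\mc N_j^{\rm out}|$ for $i\in\mc N_j^{\rm out}$, where the in- and out-neighborhoods include the agent itself. Agent $i$ starts from $x_i^0=u_i$, $y_i^0=0$, and runs
\begin{align*}
x_i^{k+1}&=(1-\gamma_i)x_i^k+\gamma_i\sum_ja_{ij}x_j^k+\gamma_i^2y_i^k,\\
y_i^{k+1}&=(1-\gamma_i)y_i^k+\sum_jb_{ij}\gamma_jy_j^k-(x_i^{k+1}-x_i^k).
\end{align*}
Agent $j$ broadcasts only $x_j^k$ and $\gamma_jy_j^k/|\mc N_j^{\rm out}|$. Let $\widetilde M$ be the matrix of this iteration. We give each identifier its own time scale, in the spirit of Fisher and Fuller,~\cite{FF}. Their scaling is chosen for one given matrix, whereas ours must serve all networks at once.

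\begin{theorem}\label{ids}
There is one sequence $\gamma_1>\gamma_2>\cdots>0$ such that, for every strongly-connected graph and every assignment of distinct positive integer identifiers, $\widetilde M^k$ converges geometrically to the limit in Eq.~\eqref{limit}. In particular, $x_i^k\to\bar u$ at every agent.
\end{theorem}
\begin{proof}
Starting from an auxiliary $\gamma_0=1/24$, we choose the gains inductively, subject to
\begin{equation}\label{gains}
\gamma_j\le\gamma_{j-1}/6,\qquad24j^{2j+3}\gamma_{j-1}\le1,\qquad j\ge1,
\end{equation}
and to a further smallness condition given in Case~2.

Let $D=\diag(\gamma_i)$, and let $\kappa$ be the largest identifier present. Adding the first block row of $(1+\zeta)I-\widetilde M$ to the second gives $\diag(D,I)\,H\diag(I,D)$, where
\begin{equation*}
H=\begin{bmatrix}\zeta D^{-1}+I-A&-I\\ \zeta I&\zeta D^{-1}+I-B\end{bmatrix}.
\end{equation*}
We show that the only zero of $\det H$ with $|1+\zeta|\ge1$ is a simple zero at $\zeta=0$. This suffices, because $(\mb1,\mb0)$ and $(\mb1,\mb1)$ are right and left eigenvectors of $\widetilde M$ for the eigenvalue one.

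\emph{Case 1: $|\zeta|\ge3\gamma_\kappa$.} Suppose that $|1+\zeta|\ge1$ and that $(\mb x,\mb p)\ne\mb0$ lies in the kernel of $H$. The absolute entries of $\widetilde M-I$ sum to at most $8\sum_{i\ge1}\gamma_i<3\gamma_0$. Hence $3\gamma_j\le|\zeta|<3\gamma_{j-1}$ for some $1\le j\le\kappa$. Call an agent $i$ slow if $i\ge j$. There is a slow agent, and at most $j-1$ agents are not slow.

Put $\theta_i=|1+\zeta/\gamma_i|^{-1}$ and $\Theta=\diag(\theta_i)$. Since $|\zeta+\gamma_i|\ge|1+\zeta|-(1-\gamma_i)\ge\gamma_i$, we have $\theta_i\le1$. Slow agents have $\theta_i\le6^{j-i}/2$, so $\sum_i\theta_i\le j$. The kernel equations give, entrywise,
\begin{equation}\label{entry}
|\mb x|\le\Theta(A|\mb x|+|\mb p|),\quad|\mb p|\le\Theta(B|\mb p|+|\zeta||\mb x|).
\end{equation}

Consider the Markov chain with transition matrix $A$ or $B^\top$, at an agent that is not slow. If it can step to a slow agent, it enters the slow set with probability at least $1/j$. Otherwise it has fewer than $j$ choices, each with probability at least $1/j$. Following a shortest path, it therefore reaches the slow set within $j-1$ steps with probability at least $j^{-j}$. Thus $\|(\Theta A)^j\|_\infty$ and $\|(\Theta B)^j\|_1$ are at most $1-j^{-j}/2$.

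With $C=2j^{j+1}$, iterating Eq.~\eqref{entry} gives
\begin{equation*}
\|\mb x\|_\infty\le C\|\mb p\|_\infty,\qquad\|\mb p\|_1\le C|\zeta|\,\|\mb x\|_1.
\end{equation*}
Moreover, $\|\mb x\|_1\le j(\|\mb x\|_\infty+\|\mb p\|_\infty)\le2jC\|\mb p\|_1$. Hence $\mb p\ne\mb0$ and $1\le2jC^2|\zeta|<24j^{2j+3}\gamma_{j-1}$, contradicting Eq.~\eqref{gains}.

\emph{Case 2: $|\zeta|<3\gamma_\kappa$.} Fix the graph and $\gamma_1,\ldots,\gamma_{\kappa-1}$. Write $t=\zeta/\gamma_\kappa$ in the two diagonal entries that belong to agent $\kappa$. Then $\det H=\Phi(\zeta,t)$ for a polynomial $\Phi$ that does not depend on $\gamma_\kappa$.

By Perron--Frobenius theory, $\adj(I-A)=\mb1\pi^\top$ and $\adj(I-B)=\psi\mb1^\top$, with positive vectors $\pi$ and $\psi$. Block triangularity gives $\Phi(0,t)=\pi_\kappa\psi_\kappa t^2$. Let $D'$ be $D^{-1}$ with its $\kappa$ entry set to zero. Then
\begin{equation*}
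\Phi(\zeta,0)=\det\big[(\zeta D'+I-B)(\zeta D'+I-A)+\zeta I\big].
\end{equation*}
The adjugate of $(I-B)(I-A)$ is $(\pi^\top\psi)\mb1\mb1^\top$. Jacobi's formula, with $(I-A)\mb1=\mb0$ and $\mb1^\top(I-B)=\mb0$, gives $\partial_\zeta\Phi(0,0)=n\pi^\top\psi$. Consequently, uniformly for $|t|\le3$ and $\gamma_\kappa\le1$,
\begin{equation*}
\Phi(\gamma_\kappa t,t)=t\Big[\pi_\kappa\psi_\kappa t+\gamma_\kappa\big(n\pi^\top\psi+O(|t|)\big)\Big].
\end{equation*}
The zero at $t=0$ is simple. As $\gamma_\kappa\to0$, any other zero with $|t|\le3$ has $t=O(\gamma_\kappa)$, and hence
\begin{equation}\label{slow}
\zeta=-\gamma_\kappa^2\,\frac{n\pi^\top\psi}{\pi_\kappa\psi_\kappa}\big(1+O(\gamma_\kappa)\big).
\end{equation}
This gives $|1+\zeta|<1$ for small $\gamma_\kappa$. Only finitely many labelled graphs have largest identifier $\kappa$, so one choice of $\gamma_\kappa$ serves them all.
\end{proof}

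Theorem~\ref{ids} is a statement about feasibility. Eq.~\eqref{slow} shows that the iteration is extremely slow when a large identifier is present.

\section{Conclusions}
We have shown that the network-dependent gain of surplus consensus reflects a limitation of all anonymous LTI protocols. Over directed graphs of degree at most two, none of them has a smaller worst-case error than silent agents, and linear first-order methods with constant local parameters inherit this failure. Dropping any one of linearity, time-invariance, finite message dimension, or anonymity restores exact averaging. The impossibility proof uses compactness and gives no bound on the size of the first graph on which a given protocol fails. Such a bound, and the case of agents that draw their coefficients at random, remain open.

\end{document}
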